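# QoS-Aware Placement of Edge Services with Multiple Implementations: A Fully Polynomial Approximation Scheme in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge cloud can store several implementations of one deep learning service, each with its own accuracy, delay and size. Hudson, Khamfroush and Lucani formulated the choice of implementations as the Placement of Intelligent Edge Services (PIES) problem and stated a $(1-1/e)$-approximation for it. In this paper, we give a deterministic $(1-\varepsilon)$-approximation whose running time is near-linear in the numbers of users and candidate placements and polynomial in $1/\varepsilon$. It respects every storage capacity and allows any number of implementations per service. Since PIES is NP-hard, no polynomial-time algorithm can reach ratio $1$ unless P = NP. A second fully polynomial scheme also approximates the Quality-of-Service (QoS) lost to limited storage within a factor $1+\varepsilon$. Both rest on an ordering of the implementations in which each marginal gain depends on only two earlier choices. Finally, we let users weight accuracy and delay individually. An efficient approximation scheme still exists, but a fully polynomial one does not unless P = NP, even when all weights are nearly equal.

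## I. Introduction

Mobile edge computing (MEC) moves computation from a distant data center to small servers near the devices that produce the data. These servers increasingly run machine learning inference, a practice known as edge intelligence (EI). One EI service may be implemented by many models, including pruned and quantized versions of the same network. Users differ in the accuracy and delay they require, so it is useful to hold several of these models at once. Storage limits how many can be held.

Hudson, Khamfroush and Lucani [1] captured this trade-off in the PIES problem. They proved that its objective is monotone and submodular, and they stated a $(1-1/e)$ guarantee for a greedy algorithm. That argument treats storage as a matroid constraint, which is valid when the models have equal sizes (see §IV-B). For arbitrary sizes, the same ratio follows from their submodularity theorem and Sviridenko's algorithm [2]. To our knowledge, no better ratio has been established for PIES.

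The ratio $1-1/e$ is optimal for general coverage objectives [3]. The QoS function of PIES has more structure, and we use it to close the gap. Let $U$ be the number of users, $M$ the largest number of models of one service, and $N\le UM$ the number of pairs consisting of an edge cloud and a model of a service requested there. Our contributions are as follows:

- We give a deterministic $(1-\varepsilon)$-approximation for PIES that runs in time $\tilde O\big((U+N)\min\{M^4\varepsilon^{-2},\varepsilon^{-10}\}\big)$ (Theorem 6).
- We give a fully polynomial-time approximation scheme (FPTAS) with error at most $\varepsilon\min\{\mathrm{OPT},\sigma_\infty-\mathrm{OPT}\}$. Here $\sigma_\infty$ is the QoS obtained when each edge cloud holds every model that fits on it individually (Theorem 5).
- We solve PIES exactly in pseudo-polynomial time, and in polynomial time when the models have equal sizes (Theorem 4).
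- We show that, with user-specific weights, the problem has an efficient approximation scheme but no FPTAS unless P = NP (Theorems 7 and 8).

## II. Related Works

**Service Placement.** Guarantees for edge placement are typically constant factors. For example, Pasteris et al. [4] obtain $(1-1/e)/4$ in a heterogeneous system where the reward depends on which node hosts a service. The closest work to ours is [1], which Hudson et al. [5] extend to Function-as-a-Service systems with two time scales. We keep the model of [1] unchanged.

**Coverage and Knapsack Problems.** Khuller, Moss and Naor [6] obtain $1-1/e$ for budgeted coverage. Sviridenko [2] obtains it for every monotone submodular function under a knapsack constraint. Bhore, Chan and Manurangsi [7] improve this ratio by a constant for several geometric coverage problems. One can also list all subsets of each service's models and apply Lawler's FPTAS for multiple-choice knapsack [8]. This takes time exponential in $M$, and the main difficulty for us is to remove that dependence.

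**Selection from Pareto Fronts.** Dynamic programs select a fixed number of points from a two-objective front for several quality indicators [9], [10]. Emmerich [10] also describes programs of Korogi and Tanabe for IGD$^+$ and related indicators under additional assumptions. Recurrences over consecutive selected points do not directly apply to PIES, because a user's QoS can rise and fall many times along the front. Our recurrence instead follows a Cartesian tree [11]. Related interval recurrences solve priority line cover [12] and covering problems for bottomless rectangles [13].

We also use three standard tools: trimming of dynamic programs [14], [15], geometric grids for Pareto sets [16], and reduced costs as in shortest-path reweighting. The new ingredients are the locality property of the PIES objective (Theorem 2), the way Lemma 2 bounds the error of a grid, and the reduction in Theorem 8.

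## III. System Model

### A. System Architecture Definition

We use the model of [1].

**Edge Clouds.** Edge cloud $e$ has communication, computation and storage capacities $K_e$, $W_e$ and $R_e$. It covers a set $\mathcal U_e$ of users and serves only those users.

**User Requests.** User $u$ is covered by one edge cloud $e_u$ and requests one service $s_u$. The request has an accuracy threshold $\alpha_u\in[0,1]$ and a delay threshold $\delta_u\in[0,\delta_{\max}]$.

**Service Models.** Service $s$ has a set $\mathcal M_s$ of models. Model $m\in\mathcal M_s$ has accuracy $A_{sm}\in[0,1]$ and nonnegative communication, computation and storage costs $k_{sm}$, $w_{sm}$ and $r_{sm}$. Its delay at $e$ is

$$D^e_{sm}=|\mathcal U_e|\left(\frac{k_{sm}}{K_e}+\frac{w_{sm}}{W_e}\right).$$

This delay does not depend on the placement.

A *group* is a pair $(e,s)$ such that some user covered by $e$ requests $s$. Thus $N$ is the sum of $|\mathcal M_s|$ over all groups. Within a fixed group, we write $a_m=A_{sm}$, $d_m=D^e_{sm}/\delta_{\max}$ and $\tau_u=\delta_u/\delta_{\max}$.

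### B. Quality-of-Service (QoS) Definition

The accuracy satisfaction and delay satisfaction of user $u$ are

$$\varphi_u(a)=\min\{1,\,1-\alpha_u+a\},\qquad \psi_u(d)=\max\{0,\min\{1,\,1+\tau_u-d\}\}.$$

Both functions are 1-Lipschitz. The first is nondecreasing and the second is nonincreasing. Model $m$ gives user $u$ the QoS

$$Q_u(m)=\lambda_u\varphi_u(a_m)+(1-\lambda_u)\psi_u(d_m),\tag{1}$$

where $\lambda_u\in[0,1]$. PIES is the case $\lambda_u=1/2$ for all $u$. We call the weights *uniform* if all users in each group share one weight $\lambda$. Theorems 2–6 hold for all uniform weights.

## IV. Problem Definition

### A. PIES Formulation

A placement $P$ chooses a set $X_{es}\subseteq\mathcal M_s$ for every group. Each user is best served by the placed model of highest QoS, which is the scheduling rule of [1]. The value of a set $X$ in group $(e,s)$ is therefore

$$f_{es}(X)=\sum_{u:\,(e_u,s_u)=(e,s)}\ \max_{m\in X}Q_u(m),\qquad f_{es}(\emptyset)=0.$$

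We write $f$ when the group is clear. The problem is

$$\max\ \sigma(P)=\sum_{(e,s)}f_{es}(X_{es})\qquad\text{s.t.}\qquad\sum_s\sum_{m\in X_{es}}r_{sm}\le R_e\quad\text{for all }e.\tag{2}$$

It separates over the edge clouds, so $\mathrm{OPT}=\sum_e\mathrm{OPT}_e$. At each $e$ we discard all models with $r_{sm}>R_e$. Let $\sigma_{\infty,e}$ be the value of placing all remaining models at $e$, and let $\sigma_\infty=\sum_e\sigma_{\infty,e}$.

All inputs are rational, and $0<\varepsilon\le1$. Running times count arithmetic operations and comparisons on rationals of bit length polynomial in the input length and $1/\varepsilon$. The notation $\tilde O$ hides factors polylogarithmic in $U+N$ and $1/\varepsilon$. We write $t^+=\max\{t,0\}$.

### B. PIES Problem Complexity & Properties

NP-hardness is stated in [1]. The reduction there represents a knapsack item of value $v$ by $v$ users, so it is not polynomial for values written in binary. The following variant is polynomial.

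**Theorem 1.** *PIES is NP-hard, even with one edge cloud and with one model and one user per service.*

*Proof.* Take a knapsack instance with positive values $v_i$, sizes $c_i$ and capacity $C$. Create one edge cloud with storage $C$. Service $i$ has one model, with accuracy $v_i/\max_jv_j$ and storage cost $c_i$. It has one user, with $\alpha_u=1$ and $\delta_u=0$. Set $\delta_{\max}$ and all communication and computation parameters to $1$. Every delay is then at least $1$, so delay satisfaction is zero. Placing model $i$ earns exactly $v_i/(2\max_jv_j)$, so (2) is the given knapsack instance with scaled values. ∎

Unequal sizes also affect the greedy algorithms of [1]. Consider storage $n\ge3$, one service with a model of size $n$ and two users, and $n$ further services that each have a model of size $1$ and one user. Choose parameters so that every QoS is $1$. Both greedy algorithms take the large model and earn $2$, whereas the optimum is $n$. The feasible sets here do not form a matroid.

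**Proving Locality.** Fix a group with uniform weight $\lambda$. Write $i\prec j$ if $a_i<a_j$ and $d_i<d_j$. A *chain* is a set of models totally ordered by $\prec$.

If two distinct models are incomparable, then one of them is at least as accurate and at least as fast as the other. Removing the other does not change $f$. Hence **every set of models contains a chain of the same value**.

Define the *score* of model $m$ by

$$g_m=\lambda a_m-(1-\lambda)d_m.$$

We add a dummy model $\bot$ that precedes every model and has $Q_u(\bot)=0$ and $g_\bot=+\infty$. For $i\prec m\prec j$, let

$$\Delta(i,m,j)=\sum_u\big(Q_u(m)-\max\{Q_u(i),Q_u(j)\}\big)^+,\tag{3}$$

where the sum runs over the users of the group.

**Theorem 2.** *Let $Y$ be a chain, let $i\prec j$ be consecutive elements of $\{\bot\}\cup Y$, and let $i\prec m\prec j$. Suppose that*

1. *$g_m\le g_i$, and*
2. *either $g_m\le g_j$ or $j$ is the last element of $Y$.*

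*Then $f(Y\cup\{m\})-f(Y)=\Delta(i,m,j)$.*

*Proof.* Fix a user $u$. If $Q_u(m)\le\max\{Q_u(i),Q_u(j)\}$, then $u$ contributes zero to both sides. So assume that $Q_u(m)>Q_u(i)$ and $Q_u(m)>Q_u(j)$. It suffices to show that no model of $Y$ is better for $u$ than both $i$ and $j$.

*Models after $j$.* If there are any, then $g_m\le g_j$. Suppose that $a_j\le\alpha_u$. Then $\varphi_u$ has slope $1$ on $[a_m,a_j]$. Since $\psi_u$ is 1-Lipschitz,

$$Q_u(j)-Q_u(m)\ge\lambda(a_j-a_m)-(1-\lambda)(d_j-d_m)=g_j-g_m\ge0,$$

which is a contradiction. Thus $\varphi_u(a_j)=1$. Every later model is slower than $j$ and cannot have higher accuracy satisfaction, so it is no better than $j$.

*Models before $i$.* We may assume $i\ne\bot$. From $Q_u(m)>Q_u(j)$ and $a_m<a_j$, we get $\psi_u(d_m)>\psi_u(d_j)\ge0$. Hence $d_m<1+\tau_u$. Suppose that $d_i\ge\tau_u$. Then $\psi_u$ has slope $-1$ on $[d_i,d_m]$. Since $\varphi_u$ is 1-Lipschitz,

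$$Q_u(i)-Q_u(m)\ge(1-\lambda)(d_m-d_i)-\lambda(a_m-a_i)=g_i-g_m\ge0,$$

again a contradiction. Thus $\psi_u(d_i)=1$. Every earlier model is less accurate than $i$ and cannot have higher delay satisfaction, so it is no better than $i$. ∎

Theorem 2 tells us how to build a chain: place its most accurate model first, and then insert the rest by decreasing score. The first step guarantees that every later model has a successor. The proof used that successor to rule out the range where $\psi_u$ is clipped at zero.

**Encoding Placements.** We express this process by *states* and *rules*. A rule has a parent state, at most two child states and a nonnegative gain, and it may place models. A *derivation* from a state consists of a rule with that parent, together with a derivation from each of the rule's children. The gain and storage of a derivation are the totals over its rules. Its *height* is the largest number of rules on a downward path.

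A group has a root state $\rho$ and states $[i,j,b]$, where $i\prec j$, $i$ may be $\bot$, and $b\in\{0,1\}$. The state $[i,j,b]$ represents the gap between $i$ and $j$. The flag $b=1$ records that $j$ is last in the chain. There are three kinds of rules.

- **Stop.** Every state of the group has a rule with no children that places nothing and has gain $0$.
- **Start.** For each model $z$, the root has a rule that places $z$, has gain $f(\{z\})$ and has the child $[\bot,z,1]$.
- **Insert.** Let $i\prec m\prec j$ and $g_m\le g_i$, and if $b=0$, let also $g_m\le g_j$. Then $[i,j,b]$ has a rule that places $m$, has gain $\Delta(i,m,j)$ and has the children $[i,m,0]$ and $[m,j,b]$.

There are $O(|\mathcal M_s|^3)$ rules. The system is acyclic, because each child of an Insert rule has fewer models strictly between its endpoints than the parent has.

**Theorem 3.** *Every derivation from $\rho$ places distinct models that form a chain $X$, and its gain is exactly $f(X)$. Conversely, every chain is placed by some derivation from $\rho$.*

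*Proof.* The empty chain corresponds to stopping at $\rho$. Consider a derivation that starts with $z$, and apply its rules one at a time, parents before children. We maintain three properties:

- The placed models form a chain $Y$ with last element $z$.
- The gain so far is $f(Y)$.
- The pending states are distinct gaps between consecutive elements of $\{\bot\}\cup Y$, and $b=1$ only when $j=z$.

These hold after Start, and Stop preserves them. Insert puts a new model into one gap and replaces that gap by the two new ones. Its conditions imply the hypotheses of Theorem 2, so its gain is the exact increase in $f$. This proves the first claim.

For the converse, start with the last element of $X$. At state $[i,j,b]$, stop if no element of $X$ lies strictly between $i$ and $j$. Otherwise, insert such an element of highest score. By induction, every element of $X$ inside the gap has score at most $g_i$, and also at most $g_j$ when $b=0$. Each required rule therefore exists, and all of $X$ is placed. ∎

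## V. Efficient Algorithm Design

We treat one edge cloud $e$ at a time. Let $n=|\mathcal U_e|$, and let $N_e$ be its share of $N$. Join the roots of its at most $n$ groups by a balanced binary tree. Each internal node is a new state with a single rule, which leads to its two children, places nothing and has gain $0$. Call the top state $\rho_e$, and delete all states that are not reachable from it.

By Theorem 3, the derivations from $\rho_e$ describe exactly the placements made of chains, with their correct values and storage. The system has $T=O(N_eM^2)$ rules, and its gains can be computed in $O(nM^3)$ time. If every chain has at most $\ell$ models, then every derivation has height at most

$$h=\ell+\lceil\log_2n\rceil+1.\tag{4}$$

### A. Exact Algorithm

**Theorem 4.** *If all storage costs are integers and all storage capacities are at most $R\ge1$, then PIES can be solved exactly in time $O(UM^3+NM^2R^2)$. If all models have the same positive storage cost, then PIES can be solved exactly in polynomial time.*

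*Proof.* For each state and each integer $t$ with $0\le t\le R_e$, compute the largest gain of a derivation from that state with storage at most $t$. Process children before parents. For one rule, trying all budgets and all divisions between its children takes $O(R^2)$ time. By Theorem 3, the entry for $\rho_e$ and $\lfloor R_e\rfloor$ is $\mathrm{OPT}_e$, and back-pointers give the placement.

If the costs are equal, scale them to $1$ and cap each capacity at $N$. ∎

### B. Approximation Algorithm

For general storage costs, we trim the tables in the standard way [14], [15]. We state this step for arbitrary rule weights because we will use several different ones. The weight of a derivation is the sum of the weights of its rules.

**Lemma 1.** *Consider an acyclic system of $T$ rules with nonnegative weights. Suppose that every positive rule weight is at least $L$, and that every derivation has weight at most $H\ge L$ and height at most $h$. Put $B=1+h\varepsilon^{-1}\log_2(2H/L)$. In time $O(TB^2\log B)$, one can compute a list of $O(B)$ derivations from each state with the following property. For every derivation of weight $w$ from that state, some listed derivation uses no more storage and has weight in $[w/(1+\varepsilon),\,(1+\varepsilon)w]$.*

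*Proof.* Let $\theta=\varepsilon/(2h)$. Divide the possible weights into the bucket $\{0\}$ and the buckets $[L(1+\theta)^t,L(1+\theta)^{t+1})$ for integers $t\ge0$. Only $O(B)$ buckets meet $[0,H]$.

Process children before parents. At each state, combine each of its rules with every choice of listed derivations for that rule's children. From each bucket, keep one result of least storage. We store derivations by pointers and locate buckets by binary search, which gives the time bound.

We claim that a derivation of height at most $t$ has a listed counterpart with no more storage and with weight within a factor $(1+\theta)^t$ in both directions. By induction, replace its child derivations by their counterparts. This does not increase storage. Since weights are nonnegative, it changes the total weight by a factor of at most $(1+\theta)^{t-1}$. The algorithm examines the resulting derivation and keeps one from the same bucket with no more storage, which costs one more factor $1+\theta$.

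Finally, $(1+\theta)^h\le e^{\varepsilon/2}\le1+\varepsilon$. ∎

**Theorem 5.** *There is a deterministic algorithm, polynomial in the input length and $1/\varepsilon$, that returns a feasible placement $P$ with*

$$\sigma(P)\ \ge\ \mathrm{OPT}-\varepsilon\min\{\mathrm{OPT},\ \sigma_\infty-\mathrm{OPT}\}.$$

*Proof.* We apply Lemma 1 twice at each edge cloud.

First, use the gains as weights, and take the listed derivation from $\rho_e$ of largest gain among those with storage at most $R_e$. Its value is at least $\mathrm{OPT}_e/(1+\varepsilon)\ge(1-\varepsilon)\mathrm{OPT}_e$.

Second, let $\Phi(x)$ be the largest gain of a derivation from state $x$ when storage is ignored. One bottom-up pass computes $\Phi$, and $\Phi(\rho_e)=\sigma_{\infty,e}$ by Theorem 3. Give each rule with parent $x$ the weight

$$\Phi(x)-(\text{gain of the rule})-\sum_{\text{children }y}\Phi(y).$$

This weight is nonnegative by the definition of $\Phi$. The terms telescope, so a derivation from $x$ has weight $\Phi(x)$ minus its gain. Take the feasible listed derivation from $\rho_e$ of least weight. Its value $v$ satisfies

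$$\sigma_{\infty,e}-v\le(1+\varepsilon)(\sigma_{\infty,e}-\mathrm{OPT}_e).$$

Equivalently, $\mathrm{OPT}_e-v\le\varepsilon(\sigma_{\infty,e}-\mathrm{OPT}_e)$.

Keep the better of the two placements. Summing over $e$ gives the guarantee, since a sum of minima is at most the minimum of the sums.

It remains to bound the time. Any derivation extends to one from $\rho_e$, so $H=n$ is valid in both runs. All rule weights have polynomial bit length. Taking $L$ to be the least positive weight, or $1$ if there is none, therefore makes $\log(H/L)$ polynomial in the input length. The height is given by (4) with $\ell=M$. ∎

In particular, $\sigma_\infty-\sigma(P)\le(1+\varepsilon)(\sigma_\infty-\mathrm{OPT})$. This bound remains informative when almost all of the attainable QoS fits in storage.

### C. Efficient Algorithm

To reach near-linear time, we first shrink every group to a number of models polynomial in $1/\varepsilon$ and $\log n$. This step works for arbitrary weights $\lambda_u$.

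Let $V$ be the largest value $f_{es}(\{m\})$ of a single model at $e$. Each remaining model fits by itself and gives each user at most $V$, so

$$V\le\mathrm{OPT}_e\le\sigma_{\infty,e}\le nV.\tag{5}$$

If $V=0$, we place nothing. Otherwise, set $\eta=1/\lceil7/\varepsilon\rceil$ and $\mu=\eta^2V/n$. In each group, define

$$\Lambda=\sum_u\lambda_u,\qquad F(m)=\Lambda a_m,\qquad G(m)=\sum_u(1-\lambda_u)\psi_u(d_m).$$

Since $\varphi_u(a)\ge a$, both $F(m)$ and $G(m)$ are at most $f(\{m\})\le V$.

Round $F(m)$ down to a value $\bar F(m)$ in $\{0\}\cup\{\mu(1+\eta)^t:t=0,1,\dots\}$. Round $G(m)$ down to a value $\bar G(m)$ in $\{0\}\cup\{\mu(1+\eta^2)^t:t=0,1,\dots\}$. Then

$$F(m)-\bar F(m)\le\eta F(m)+\mu,\qquad G(m)-\bar G(m)\le\eta^2G(m)+\mu.\tag{6}$$

Models with the same pair $(\bar F,\bar G)$ form a *class*. From each class, retain one model $m$ of least storage cost, and lower its accuracy to $\bar F(m)/\Lambda$, or to $0$ if $\Lambda=0$. We call the result the *reduced instance*. Its objective $\bar f$ satisfies $\bar f\le f$ on sets of retained models. Each reduced group has at most $K$ models and at most $\ell_0$ distinct accuracies, where

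$$K=O(\eta^{-3}\log^2(n/\eta)),\qquad \ell_0=O(\eta^{-1}\log(n/\eta)).$$

The reduction takes $\tilde O(n+N_e+\eta^{-2})$ time. Indeed, sort each group's users by $\alpha_u$ and by $\tau_u$, and form prefix sums of $\lambda_u$, $\lambda_u\alpha_u$, $1-\lambda_u$ and $(1-\lambda_u)\tau_u$. Each of $f(\{m\})$ and $G(m)$ then takes a constant number of binary searches.

**Lemma 2.** *For arbitrary weights, the reduced instance has a feasible placement at $e$ with at most $1/\eta$ models per group and with reduced value at least $(1-5\eta)\mathrm{OPT}_e$.*

*Proof.* Let $X\ne\emptyset$ be the set that an optimal placement chooses in some group, and let $a^*$ be the largest accuracy in $X$.

*Thinning.* Divide $[0,a^*]$ into $1/\eta$ equal intervals, or use a single interval if $a^*=0$. From each interval, keep the fastest model of $X$ whose accuracy lies in it, if there is one. Call the resulting set $Y$. Every model of $X$ has a substitute in $Y$ that is no slower and is less accurate by at most $\eta a^*$. The total loss is therefore at most $\eta\Lambda a^*\le\eta f(X)$.

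*Replacement.* Replace each $m\in Y$ by the retained model $m'$ of its class, and move the users of $m$ to $m'$. Storage does not increase. We bound the accuracy and delay losses separately.

If $\Lambda=0$, there is no accuracy loss. Otherwise, $\bar F(m')=\bar F(m)$ and (6) show that the accuracy drops by at most $(\eta f(X)+\mu)/\Lambda$. Multiplying by $\lambda_u$ and summing over the users gives a loss of at most $\eta f(X)+\mu$.

For the delay loss, fix $m\in Y$. Every $\psi_u$ is nonincreasing, so the differences $\psi_u(d_m)-\psi_u(d_{m'})$ are all nonnegative or all nonpositive. Summing over all users of the group gives

$$\sum_u(1-\lambda_u)\big(\psi_u(d_m)-\psi_u(d_{m'})\big)^+=\big(G(m)-G(m')\big)^+\le\eta^2f(X)+\mu.$$

The inequality follows from $G(m')\ge\bar G(m')=\bar G(m)$ and (6). Since $|Y|\le1/\eta$, the total delay loss is at most $\eta f(X)+\mu/\eta$.

Altogether, the group loses at most

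$$3\eta f(X)+\mu+\mu/\eta\le3\eta f(X)+2\eta V/n.$$

Sum over the at most $n$ groups and use $V\le\mathrm{OPT}_e$. ∎

> **Algorithm 1: Efficient Scheme for PIES.** For each edge cloud $e$ with $V>0$:
>
> 1. Compute the reduced instance.
> 2. Build its Stop, Start and Insert rules, and join the groups under $\rho_e$.
> 3. Give each rule a weight equal to its gain if the gain is at least $L=\eta V/N_e$, and weight $0$ otherwise.
> 4. Apply Lemma 1 with precision $\eta$ and $H=nV$.
> 5. Among the listed derivations from $\rho_e$ with storage at most $R_e$, output the placement of one with the largest weight.

**Theorem 6.** *Algorithm 1 returns a feasible placement $P$ with $\sigma(P)\ge(1-\varepsilon)\mathrm{OPT}$ in time*

$$\tilde O\big((U+N)\min\{M^4\varepsilon^{-2},\ \varepsilon^{-10}\}\big).$$

*Proof.* The reduced instance still has uniform weights, so Theorem 3 applies to it. By Lemma 2, some feasible derivation has gain at least $(1-5\eta)\mathrm{OPT}_e$. At most $N_e$ of its rules have positive gain, because each such rule places a different model. Step 3 therefore lowers its total by at most $\eta V\le\eta\,\mathrm{OPT}_e$. The choice of $H$ is valid by (5). By Lemma 1, the output has weight at least

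$$\frac{1-6\eta}{1+\eta}\,\mathrm{OPT}_e\ \ge\ (1-7\eta)\,\mathrm{OPT}_e\ \ge\ (1-\varepsilon)\,\mathrm{OPT}_e.$$

Its value in the original instance is at least its reduced value, which is at least its weight.

For the running time, put $M'=\min\{M,K\}$ and $\ell=\min\{M,\ell_0\}$. Accuracies increase strictly along a chain, so each reduced chain has at most $\ell$ models. By (4), $h=\tilde O(\ell)$. Since $H/L=nN_e/\eta$, we have $B=\tilde O(\ell/\eta)$. There are $O(N_eM'^2)$ rules, and computing their gains takes $O(nM'^3)$ time. The time spent at $e$ is thus

$$\tilde O\big(nM'^3+N_eM'^2\ell^2\eta^{-2}\big).$$

The bounds $M',\ell\le M$ give the first term of the minimum. The bounds $M'=\tilde O(\eta^{-3})$ and $\ell=\tilde O(\eta^{-1})$ give the second. Summing over the edge clouds completes the proof. ∎

## VI. User-Specific Weights

Theorem 2 uses one score for all users of a group. We now let each user choose $\lambda_u$ in (1) freely. Ratio $1-\varepsilon$ remains attainable in near-linear time for fixed $\varepsilon$, but the dependence on $1/\varepsilon$ can no longer be polynomial unless P = NP.

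**Theorem 7.** *For arbitrary weights, a $(1-\varepsilon)$-approximate placement can be computed in time $(U+N)\big(\varepsilon^{-1}\log(U+N+2)\big)^{O(1/\varepsilon)}$. This is at most $2^{O(\varepsilon^{-1}\log(2/\varepsilon))}(U+N)^2$.*

*Proof.* Change Step 2 of Algorithm 1 as follows. Give each group's root one childless rule for every set $X$ of at most $1/\eta$ retained models. This rule places $X$ and has gain $\bar f(X)$.

By Lemma 2, some feasible derivation has gain at least $(1-5\eta)\mathrm{OPT}_e$, and the rest of the approximation analysis of Theorem 6 is unchanged. Each group has at most $(K+1)^{1/\eta}$ rules. Evaluating one rule takes $O(1/\eta)$ time per user of the group, and the height is $O(\log(2n))$. This gives the first time bound. The second follows from $(\ln x)^k\le k!\,x$ for $x\ge1$. ∎

**Theorem 8.** *Fix any rational $\kappa\in(0,1/2]$. Unless P = NP, the problem has no FPTAS, even with one edge cloud, one service and $|\lambda_u-1/2|\le\kappa$ for all users.*

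*Proof.* We reduce from Vertex Cover. Take an integer $k\ge0$ and a graph with vertices $1,\dots,q$ and at least one edge. Put

$$x_v=\frac{v}{2q},\qquad y_v=x_v-\kappa x_v^2,\qquad\gamma=\frac{\kappa}{8q^2}.$$

For $v<v'$, the slope $(y_{v'}-y_v)/(x_{v'}-x_v)=1-\kappa(x_v+x_{v'})$ lies in $[1-\kappa,1)\subseteq[1/2,1)$.

*Models.* Each vertex $v$ has two models. Its *vertex model* has $(a,d)=(x_v,y_v)$ and storage cost $q+1$. Its *guard* has $(a,d)=(x_v-\gamma,\,y_v+\gamma)$ and storage cost $1$. All these accuracies and delays lie in $(0,1)$.

The storage capacity is $k(q+1)+q$. A feasible placement thus holds at most $k$ vertex models, and any $k$ of them fit together with all the guards.

*Users.* Each graph edge $\{i,j\}$ with $i<j$ gives a user $u$ with

$$\alpha_u=x_j,\qquad\tau_u=y_i,\qquad\lambda_u=\frac{c}{1+c},\qquad\text{where }c=1-\kappa(x_i+x_j).$$

Note that $0\le1/2-\lambda_u=(1-c)/(2+2c)\le\kappa$. To realize the prescribed delays, set $\delta_{\max}=1$ and $K_e=W_e=U$, and give a model of delay $d$ communication and computation costs $d/2$.

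*Losses.* Since all delays are below $1$, the loss of $u$ at a model $(a,d)$ is

$$1-Q_u=\frac{c\,(x_j-a)^++(d-y_i)^+}{1+c}.$$

Because $y_j-y_i=c(x_j-x_i)$, vertex models $i$ and $j$ have the same loss $L_u$. For any other vertex model $v$, the numerator exceeds $(1+c)L_u$ by

- $c(x_i-x_v)\ge1/(4q)$, if $v<i$;
- $\kappa(x_v-x_i)(x_j-x_v)\ge\kappa/(4q^2)$, if $i<v<j$;
- $y_v-y_j\ge1/(4q)$, if $v>j$.

Each excess is at least $2\gamma$, and $1+c\le2$. So these models have loss at least $L_u+\gamma$, and so do their guards. The guards of $i$ and $j$ have loss exactly $L_u+\gamma$, because both positive parts in the numerator increase by $\gamma$.

*The gap.* We may assume that all guards are placed. User $u$ then has loss $L_u$ if vertex model $i$ or $j$ is placed, and loss $L_u+\gamma$ otherwise. Let $C=\sum_u(1-L_u)$. If the graph has a vertex cover of size at most $k$, then $\mathrm{OPT}=C$. Otherwise, $\mathrm{OPT}\le C-\gamma$.

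Since $\mathrm{OPT}\le U$, an FPTAS run with $\varepsilon=\gamma/(2U)$ has additive error at most $\gamma/2$. It would distinguish the two cases in polynomial time. ∎

## VII. Conclusions

We improved the approximation ratio for PIES from $1-1/e$ to $1-\varepsilon$, with a running time that is near-linear in the number of users and candidate placements and polynomial in $1/\varepsilon$. Together with NP-hardness, this settles the ratios attainable in polynomial time. We also showed that a common accuracy–delay weight is what permits a fully polynomial scheme.

Our results are worst-case guarantees. We have not evaluated the algorithms experimentally or optimized the exponent of $1/\varepsilon$. The proofs use two features of the model of [1]: each user is served by one fixed edge cloud, and delays do not depend on the placement. Cooperating edge clouds, load-dependent delays and placement over time remain directions for future work.
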